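# Sharp learning rates for the moving least-square method under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xiang and Zhou obtained the learning rate $m^{\varepsilon-1/4}$ for the moving least-square (MLS) method under a regularity condition on the marginal distribution and a norming condition on the hypothesis space. We show that both conditions can be dropped once the estimator is projected onto the range of the outputs. The resulting bound is sharp in the sample size, the dimension of the hypothesis space, the number and overlap of the windows, and the confidence level. We also bound the approximation error for general regression functions. For functions of smoothness $s$ on $[0,1]^n$ and weights with decay exponent $q>n$, $q\ne n+2s$, we find the exact order of the worst-case error. It is minimax optimal for $q>n+2s$ and strictly worse for $q<n+2s$. For the estimator without projection we improve the original rate and, for polynomial spaces, find the scale at which it breaks down.

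*Keywords:* Learning theory; Moving least-square method; Christoffel function; Distribution-free rates; Approximation error

## 1. Introduction

The moving least-square method estimates a function by solving a separate weighted least-square problem at every point. With polynomial fits it is known in statistics as local polynomial regression. This paper determines how accurately it learns a regression function when nothing is known about the distribution of the inputs.

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $B(x,r)=\{u\in X:|u-x|\le r\}$. The hypothesis space $\mathcal H\subset C(X)$ has finite dimension $d\geq1$. The main example is the space $\Pi_l$ of polynomials of degree at most $l$.

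**Definition 1.** A *weight function* is a Borel function $\Phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ with $\Phi(x,t)\ge c_\Phi>0$ for $|x-t|\le1$. It has *decay exponent* $q$ if $\Phi(x,t)\le C_\Phi(1+|x-t|)^{-q}$. For a scale $\sigma>0$ we put $w_x(u)=\Phi(x/\sigma,u/\sigma)$.

Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the MLS estimator is $f_{\mathbf z}(x)=f_{\mathbf z,x}(x)$, where
$$f_{\mathbf z,x}\in\arg\min_{f\in\mathcal H}\sum_{i=1}^m w_x(x_i)\,(f(x_i)-y_i)^2. \tag{1.1}$$
Its population version is $f_{\mathcal H}(x)=f_{\mathcal H,x}(x)$, where $f_{\mathcal H,x}$ minimizes $\int w_x(u)(f(u)-y)^2d\rho(u,y)$ over $\mathcal H$. Our results hold for every measurable choice of minimizers. The projected estimator is $\pi_Mf_{\mathbf z}=\max\{-M,\min\{M,f_{\mathbf z}\}\}$.

Wang, Xiang and Zhou [20] assume that $\mathcal H$ consists of Lipschitz functions and impose two conditions.

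- *Condition $L_\tau$:* $\rho_X(B(x,r))\ge c_\tau r^\tau$ for $x\in X$ and $0<r\le r_0$.
- *Norming condition:* every ball $B(x,r)$ with $x\in X$ and $r\le\sigma_0$ contains a fixed number of points $u_i$, at mutual distances at least $2c_{\mathcal H}r$, with $(\sum_if(u_i)^2)^{1/2}\ge c_{\mathcal H}r^\zeta\|f\|_{C(X)}$ for all $f\in\mathcal H$.

Put $\omega=2\zeta+\tau\max\{\zeta,1\}$. For $\sigma=m^{-\varepsilon/\omega}$ and large $m$ they prove that, with confidence $1-\delta$,
$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho\le C(\log(4/\delta)\log m)^{1/4}\,m^{\varepsilon-1/4}. \tag{1.2}$$
They deduce bounds on the total error when $f_\rho\in\mathcal H$ or $d=1$, and leave the general approximation error open.

Later work on MLS learning introduced concentration estimates [19], dependent samples [6] and regularization [17,7]. In [7] the rate comes arbitrarily close to $m^{-1}$ for a regularized scheme. For the projected local polynomial estimator, the optimal squared error $m^{-2s/(2s+n)}$ of Stone [15] is known when $\rho_X$ has a density bounded above and below. A recent version with exponential confidence is in [3], and the noiseless analysis in [16] makes the same assumption. Bickel and Li [2] treat pointwise errors for densities on manifolds. For arbitrary $\rho_X$, rates are classical for local constant fits [8, Chapter 5], and Kohler [11] proved consistency of a modified local polynomial estimator.

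Distribution-free bounds in expectation are also known for projected least squares over one fixed linear space [13], building on [5]. With piecewise polynomials they give Stone's rate for a different estimator. They do not cover (1.1), where the least-square problem changes with $x$, possibly discontinuously.

Our bounds involve the geometry only through two numbers.

**Definition 2.** Let $v_1,\dots,v_N$ be a maximal subset of $X$ with mutual distances greater than $\sigma/2$. Put $B_j=B(v_j,\sigma/2)$ and $Q_j=B_j\setminus\bigcup_{k<j}B_k$. Let $W_j:X\to[0,1]$ be Borel functions with $w_x\le W_j$ for all $x\in Q_j$. We call $N$ the *number of cells* and $\Lambda=\sup_{u\in X}\sum_jW_j(u)$ the *overlap*.

**Remark 1.** The cells $Q_j$ partition $X$, and $w_x(u)\ge c_\Phi$ for $x,u\in B_j$. We always have $c_\Phi\le\Lambda\le N\le(1+4\operatorname{diam}X/\sigma)^n$. Under $L_\tau$, also $N\le c_\tau^{-1}(4/\sigma)^\tau$ for $\sigma\le4r_0$. If $\Phi$ has decay exponent $q>n$, then $\Lambda$ can be taken bounded independently of $\sigma$ (Section 4).

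The first result treats the case $f_\rho\in\mathcal H$ of [20, Theorem 1], with no condition on $\rho_X$, $\mathcal H$, $\sigma$ or $m$.

**Theorem 1.** (a) *If $f_\rho\in\mathcal H$ and $0<\delta<1$, then with confidence $1-\delta$,*
$$\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le\frac{512M^2}{c_\Phi}\cdot\frac{d\,(N+\Lambda\log(3/\delta))}{m}.$$

(b) *There is an absolute constant $c>0$ with the following property. For all integers $d\ge1$ and $2\le\Lambda\le N$ there is an example with these parameters, $M=c_\Phi=1$ and $f_\rho=0$, such that for $0<\delta<1/12$ and all large $m$,*
$$\mathbb P\Big\{\|\pi_1f_{\mathbf z}-f_\rho\|_\rho^2>c\,\frac{d\,(N+\Lambda\log(1/\delta))}{m}\Big\}>\delta .$$

The second result concerns smooth regression functions. The unit ball of $C^s(\mathbb R^n)$ consists of the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $1$, those of order $k$ being $(s-k)$-Hölder with constant $1$. Let $\mathcal P_s$ be the set of all $\rho$ on $X\times[-1,1]$ such that $f_\rho$ extends to a function in this ball.

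**Theorem 2.** *Let $\mathcal H=\Pi_l$ and $0<s\le l+1$. Let $\Phi$ have decay exponent $q>n$ with $q\ne n+2s$, and put $\theta=\min\{2s,\,q-n\}$. Let $0<\sigma\le1$ and $m\ge1$.*

(a) *For every $\rho\in\mathcal P_s$, with confidence $1-\delta$,*
$$\|\pi_1f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\sigma^\theta+\frac{N+\log(3/\delta)}m\Big),$$
*where $C$ depends only on $n,l,s,q,c_\Phi,C_\Phi$ and $\operatorname{diam}X$.*

(b) *If $X=[0,1]^n$ and $\Phi(x,t)=\min\{1,|x-t|^{-q}\}$, then, with constants depending only on $n,l,s,q$,*
$$\sup_{\rho\in\mathcal P_s}\mathbb E\|\pi_1f_{\mathbf z}-f_\rho\|_\rho^2\asymp\min\Big\{1,\ \sigma^\theta+\frac1{m\sigma^n}\Big\}.$$

For Gaussian or compactly supported weights, MLS therefore attains Stone's rate for every marginal distribution and every $s\le l+1$, with no logarithmic loss. If $N=O(\sigma^{-\alpha})$, the choice $\sigma=m^{-1/(2s+\alpha)}$ gives $m^{-2s/(2s+\alpha)}$, whether or not $X$ is a manifold. For $n<q<n+2s$, the best worst-case rate in (b) is $m^{-(q-n)/q}$.

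The third result is about the estimator of [20] itself.

**Theorem 3.** *In (a) and (b) assume $L_\tau$. The positive constants $C$ and $\sigma_1\le1$ do not depend on $m,\sigma,\delta$.*

(a) *Let $\mathcal H$ consist of Lipschitz functions and satisfy the norming condition. If $\sigma\le\sigma_1$ and $m\sigma^\omega\ge C\log(3/(\delta\sigma))$, then Theorems 1(a) and 2(a) hold without projection. Moreover, for arbitrary $f_\rho$, with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le\frac{CM^2\Lambda\log(3/\delta)}{m\sigma^\omega}. \tag{1.3}$$

(b) *If $X=[0,1]^n$, $\mathcal H=\Pi_l$ and $\sigma\le1$, then Theorems 1(a) and 2(a) hold without projection as soon as $m\sigma^\tau\ge C\log(3/(\delta\sigma))$.*

(c) *Let $X=[0,1]^n$, $\mathcal H=\Pi_l$, $l\ge1$, $\tau>n$ and $\Phi(x,t)=\mathbf 1_{\{|x-t|\le1\}}$. There are $c,c_\tau,r_0>0$ such that the following holds for all large $m$. If $m\sigma^\tau\le c\log m$ and $A>0$, then some $\rho$ with $|y|=1$ and $f_\rho=0$ satisfies $L_\tau$ with these constants and has $\mathbb P\{\|f_{\mathbf z}\|_\rho>A\}\ge1/2$.*

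At the scale used in (1.2), the bound (1.3) gives $C(\log(3/\delta))^{1/2}m^{\varepsilon-1/2}$ for the norm. At a fixed scale it gives $m^{-1/2}$. Part (c) shows that the restriction in (b) has the right order, and that projection is needed in Theorems 1 and 2.

## 2. A direct error decomposition

We compare $f_{\mathbf z}$ with $f_\rho$ without passing through $f_{\mathcal H}$. Choose any $g_1,\dots,g_N\in\mathcal H$ and set
$$r_j=f_\rho-g_j,\qquad R(u)=\sum_{j=1}^NW_j(u)\,r_j(u)^2 .$$
Since $W_j\ge c_\Phi$ on $Q_j$, we have $r_j^2\le R/c_\Phi$ there.

For a finite measure $\mu$ on $X$, the reciprocal Christoffel function is
$$\kappa_\mu(x)=\sup\Big\{f(x)^2:f\in\mathcal H,\ \int f^2d\mu\le1\Big\}\in[0,\infty].$$
It decreases when $\mu$ increases. Wherever it is finite, $f(x)^2\le\kappa_\mu(x)\int f^2d\mu$ for all $f\in\mathcal H$. Outside one $\mu$-null set, all $f\in\mathcal H$ with $\int f^2d\mu=0$ vanish, and there $\kappa_\mu$ is the sum of the squares of an $L^2_\mu$-orthonormal basis. Hence
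$$\int\kappa_\mu\,d\mu\le d. \tag{2.1}$$
This already bounds the approximation error left open in [20].

**Proposition 1.** *For every $\rho$ and $\mathcal H$ we have $\|f_{\mathcal H}-f_\rho\|_\rho^2\le\frac{4d}{c_\Phi}\int R\,d\rho_X$.*

**Proof.** Let $x\in Q_j$ and $\mu=\rho_X|_{Q_j}$. The function $h=f_{\mathcal H,x}-g_j$ is an orthogonal projection of $r_j$ in $L^2(w_x\,d\rho_X)$. So, if $\kappa_\mu(x)<\infty$,
$$h(x)^2\le\frac{\kappa_\mu(x)}{c_\Phi}\int w_xh^2d\rho_X\le\frac{\kappa_\mu(x)}{c_\Phi}\int W_jr_j^2\,d\rho_X .$$
Now $f_{\mathcal H}(x)-f_\rho(x)=h(x)-r_j(x)$. Integrating over $Q_j$, using (2.1) and summing over $j$ gives the bound $2(d+1)c_\Phi^{-1}\int R\,d\rho_X$. $\square$

For the estimator we need an empirical counterpart of $\kappa_\mu$.

**Definition 3.** A Borel function $K:X\to[0,\infty]$ is a *norming function* for $\mathbf x=(x_i)_{i=1}^m$ if, whenever $K(x)<\infty$,
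$$f(x)^2\le K(x)\sum_{i:\,|x_i-x|\le\sigma}f(x_i)^2\qquad\forall f\in\mathcal H .$$

**Lemma 1.** *Let $K$ be a norming function and $K(x)<\infty$. There is $a(x)\in\mathbb R^m$, depending only on $x$ and $\mathbf x$, such that every solution of (1.1) with outputs $b\in\mathbb R^m$ takes the value $a(x)\cdot b$ at $x$. Moreover $\sum_ia_i(x)g(x_i)=g(x)$ for $g\in\mathcal H$, and*
$$(a(x)\cdot b)^2\le\frac{K(x)}{c_\Phi}\sum_iw_x(x_i)\,b_i^2 . \tag{2.2}$$

**Proof.** We use the usual linear representation of MLS (see [12]). Let $\phi:X\to\mathbb R^d$ list a basis of $\mathcal H$, and let $G^+$ be the pseudoinverse of $\sum_iw_x(x_i)\phi(x_i)\phi(x_i)^T$. Put $a_i(x)=w_x(x_i)\phi(x)^TG^+\phi(x_i)$. One solution has the value $a(x)\cdot b$ at $x$.

With $|f|_x^2=\sum_iw_x(x_i)f(x_i)^2$ we have $f(x)^2\le c_\Phi^{-1}K(x)|f|_x^2$ on $\mathcal H$. Two solutions differ by some $f$ with $|f|_x=0$, so they agree at $x$. The reproducing property holds because $g$ is a solution for the outputs $g(x_i)$. A solution $f$ is an orthogonal projection of $b$, so $|f|_x^2\le\sum_iw_x(x_i)b_i^2$. This gives (2.2). $\square$

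**Proposition 2.** *Fix $\mathbf x$. Suppose that a norming function $K$ is finite outside a Borel set $\Omega$ and that*
$$\int_{Q_j\setminus\Omega}K\,d\rho_X\le\frac{32d}m,\qquad j=1,\dots,N. \tag{2.3}$$
*Then for $t>0$, with conditional probability at least $1-e^{-t}$,*
$$\int_{X\setminus\Omega}(f_{\mathbf z}-f_\rho)^2d\rho_X\le\frac{96d}{c_\Phi m}\Big(2M^2N+4M^2\Lambda t+\sum_iR(x_i)\Big)+\frac3{c_\Phi}\int R\,d\rho_X .$$

**Proof.** Put $\xi_i=y_i-f_\rho(x_i)$ and $\beta=32d/(c_\Phi m)$. For $x\in Q_j\setminus\Omega$, Lemma 1 gives
$$f_{\mathbf z}(x)-f_\rho(x)=a(x)\cdot\xi+\sum_ia_i(x)r_j(x_i)-r_j(x).$$
We integrate the square of each term over $X\setminus\Omega$. The third contributes at most $c_\Phi^{-1}\int R\,d\rho_X$. By (2.2) and (2.3), the second contributes at most
$$\beta\sum_j\sum_iW_j(x_i)r_j(x_i)^2=\beta\sum_iR(x_i).$$

The first contributes $\xi^T\Sigma\xi$, where $\Sigma=\int_{X\setminus\Omega}a(x)a(x)^Td\rho_X$. By (2.2) and (2.3), $b^T\Sigma b\le\beta\sum_{i,j}W_j(x_i)b_i^2$, so $\|\Sigma\|\le\beta\Lambda$. Also $|a(x)|^2\le K(x)/c_\Phi$, so $\operatorname{tr}\Sigma\le\beta N$.

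We linearize with a standard Gaussian vector $g$, as in [10]. Given $\mathbf x$, the $\xi_i$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{u\xi_i}\le e^{u^2M^2/2}$. For $\lambda=1/(4M^2\beta\Lambda)$,
$$\mathbb Ee^{\lambda\xi^T\Sigma\xi}=\mathbb Ee^{\sqrt{2\lambda}\,g^T\Sigma^{1/2}\xi}\le\det(I-2\lambda M^2\Sigma)^{-1/2}\le e^{2\lambda M^2\beta N}.$$
Here we used $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$. So $\xi^T\Sigma\xi\le\beta(2M^2N+4M^2\Lambda t)$ with probability at least $1-e^{-t}$. The total is at most three times the sum of the three contributions. $\square$

## 3. Bounding the MLS estimator outside a small set

For a general marginal distribution the estimator cannot be bounded at every point. The key result of this paper is that (2.3) can always be arranged, in all cells at once, by removing a set of small measure. It replaces both conditions of [20].

**Theorem 4.** *For every $\rho_X$ and $\mathcal H$ one can assign to each $\mathbf x$ a norming function $K$ and a Borel set $\Omega$ such that $K\le1$ outside $\Omega$ and (2.3) holds, and such that for every $0<\delta<1$, with confidence $1-\delta$,*
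$$\rho_X(\Omega)\le\frac{32\,(2dN+\log(1/\delta))}m .$$

The proof uses two lemmas. The first is the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1], in exponential moment form. It is combined with monotonicity, whose use for removing logarithmic factors appears in [9]. For a finite sequence $S=(u_1,\dots,u_k)$ in $X$, let $S^{(i)}$ be $S$ with $u_i$ deleted.

**Lemma 2.** *Let $\ell(S,x)\in[0,1]$ be measurable, symmetric in the terms of $S$, and nonincreasing when terms are added to $S$. If $\sum_i\ell(S^{(i)},u_i)\le D$ for every $S$, then*
$$\mathbb E\exp\Big(\frac m8\int\ell(\mathbf x,x)\,d\rho_X(x)\Big)\le e^D .$$

**Proof.** Let $S_k=(x_1,\dots,x_k)$, $\ell_k=\ell(S_{k-1},x_k)$ and $\bar\ell_k=\int\ell(S_{k-1},x)\,d\rho_X$. All sums below run over $\lfloor m/2\rfloor<k\le m$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-\ell_k}\mid S_{k-1}]\le e^{-\bar\ell_k/2}$. Therefore
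$$\mathbb E\exp\sum(\bar\ell_k/2-\ell_k)\le1 .$$

Let $\mathcal G_k$ be the $\sigma$-algebra of events invariant under permutations of $x_1,\dots,x_k$. The variables $\ell_{k+1},\dots,\ell_m$ are $\mathcal G_k$-measurable, and by exchangeability
$$\mathbb E[\ell_k\mid\mathcal G_k]=\frac1k\sum_{i\le k}\ell(S_k^{(i)},x_i)\le\frac Dk .$$
Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E[e^{\ell_k}\mid\mathcal G_k]\le e^{2D/k}$. Conditioning successively, from the smallest $k$ upwards, gives
$$\mathbb E\exp\sum\ell_k\le\exp\Big(2D\sum\frac1k\Big)\le e^{2D}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac14\sum\bar\ell_k)\le e^D$. The sum has at least $m/2$ terms, and by monotonicity each is at least $\int\ell(\mathbf x,x)\,d\rho_X$. $\square$

For $x\in Q_j$ let $K_S(x)=\kappa_\mu(x)$, where $\mu=\sum_{u_i\in Q_j}\delta_{u_i}$. The cells have diameter at most $\sigma$, so $K_{\mathbf x}$ is a norming function for $\mathbf x$.

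**Lemma 3.** *Let $t_1,\dots,t_N$ be nonnegative integers. For $x\in Q_j$ put $\ell(S,x)=\min\{1,t_jK_S(x)\}$, with $0\cdot\infty=0$. Then $\ell$ satisfies the hypotheses of Lemma 2 with $D=2d\sum_jt_j$.*

**Proof.** Symmetry and monotonicity are clear. Put $h_i=K_S(u_i)$. By (2.1), $\sum_{u_i\in Q_j}h_i\le d$. It therefore suffices to show that $\ell(S^{(i)},u_i)\le2t_jh_i$ when $u_i\in Q_j$ and $t_j\ge1$.

This is trivial if $h_i>1/2$. If $h_i\le1/2$, the inequality $f(u_i)^2\le h_i\sum_{u_k\in Q_j}f(u_k)^2$ rearranges to
$$f(u_i)^2\le2h_i\sum_{u_k\in Q_j,\ k\ne i}f(u_k)^2 .$$
So $K_{S^{(i)}}(u_i)\le2h_i$. $\square$

**Proof of Theorem 4.** Let $K=K_{\mathbf x}$ and
$$F_j(t)=m\int_{Q_j}\min\{1,tK\}\,d\rho_X .$$
We choose a separate threshold in each cell. Let $T_j$ be the least integer $t\ge1$ with $F_j(t)\le32dt$. It exists because $F_j\le m$. Define
$$\Omega=\bigcup_j\{x\in Q_j:K(x)>1/T_j\}.$$
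Then $K\le1$ outside $\Omega$, and
$$m\rho_X(\Omega\cap Q_j)+mT_j\int_{Q_j\setminus\Omega}K\,d\rho_X=F_j(T_j)\le32dT_j .$$
This proves (2.3) and shows that $m\rho_X(\Omega)\le32d\sum_jT_j$.

It remains to bound $\sum_jT_j$. Summing the bound from Lemmas 2 and 3 over all nonnegative integer vectors gives
$$\mathbb E\sum_{(t_j)}\exp\sum_j\Big(\frac{F_j(t_j)}8-3dt_j\Big)\le(1-e^{-d})^{-N}\le e^N .$$
By Markov's inequality, with confidence $1-\delta$ we have, for all such vectors simultaneously,
$$\sum_jF_j(t_j)\le24d\sum_jt_j+8N+8\log(1/\delta).$$
Take $t_j=T_j-1$. By minimality $F_j(t_j)\ge32dt_j$, which also holds when $t_j=0$. Hence $d\sum_j(T_j-1)\le N+\log(1/\delta)$, and so $d\sum_jT_j\le2dN+\log(1/\delta)$. $\square$

## 4. Bounding the total error

We can now give the general estimate behind Theorems 1 and 2.

**Theorem 5.** *For every $\rho$, $\mathcal H$, weight function $\Phi$, $\sigma>0$, $m\ge1$ and $g_1,\dots,g_N\in\mathcal H$, with confidence $1-\delta$,*
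$$\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le\frac{512d}{c_\Phi}\Big\{\int R\,d\rho_X+\frac{M^2N+(M^2\Lambda+\|R\|_\infty)\log(3/\delta)}m\Big\}.$$

**Proof.** Let $t=\log(3/\delta)$, and take $K$ and $\Omega$ from Theorem 4. On $\Omega$ the squared error is at most $4M^2$. So with confidence $1-\delta/3$ this set contributes at most $128M^2(2dN+t)/m$.

Outside $\Omega$ the projection does not increase the error, and Proposition 2 applies with confidence $1-\delta/3$.

If $R\not\equiv0$, then $\mathbb E\exp(R(x_i)/\|R\|_\infty)\le\exp(2\int R\,d\rho_X/\|R\|_\infty)$. Thus, with confidence $1-\delta/3$,
$$\sum_iR(x_i)\le2m\int R\,d\rho_X+\|R\|_\infty t .$$
Adding the bounds and using $c_\Phi\le\min\{1,\Lambda\}$ completes the proof. $\square$

Theorem 1(a) is the case $g_j=f_\rho$, in which $R=0$.

**Proof of Theorem 2(a).** For $x\in Q_j$ we have $1+|u-v_j|/\sigma\le2(1+|u-x|/\sigma)$. So we may take
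$$W_j(u)=\min\{1,\ 2^qC_\Phi(1+|u-v_j|/\sigma)^{-q}\}.$$
Let $g_j$ be the Taylor polynomial of degree $\lceil s\rceil-1\le l$ at $v_j$ of an extension of $f_\rho$. Then $|r_j(u)|\le C|u-v_j|^s$.

Fix $u\in X$. By separation, at most $C2^{kn}$ indices $j$ satisfy $2^k\le1+|u-v_j|/\sigma<2^{k+1}$. There are none if $2^k>1+\operatorname{diam}X/\sigma$. Therefore $\Lambda\le C\sum_{k\ge0}2^{k(n-q)}\le C$, and
$$R(u)\le C\sigma^{2s}\sum_{1\le2^k\le1+\operatorname{diam}X/\sigma}2^{k(n+2s-q)}\le C\sigma^\theta . \tag{4.1}$$
Now apply Theorem 5. $\square$

## 5. Bounding errors without projection

When the local Christoffel functions are controlled, no exceptional set is needed. The next lemma is a local form of the stability argument of Cohen, Davenport and Leviatan [4].

**Lemma 4.** *Suppose that $\sup_{B_j}f^2\le\Theta\int_{B_j}f^2d\rho_X$ for all $f\in\mathcal H$ and all $j$, and that $m\ge8\Theta\log(3dN/\delta)$. Then with confidence $1-\delta/3$,*
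$$\sum_{x_i\in B_j}f(x_i)^2\ge\frac m2\int_{B_j}f^2d\rho_X\qquad\forall f\in\mathcal H,\ j=1,\dots,N. \tag{5.1}$$
*Moreover, Theorem 5 holds with $f_{\mathbf z}$ in place of $\pi_Mf_{\mathbf z}$.*

**Proof.** We use the matrix Chernoff inequality [18, Theorem 1.1]. For independent positive semidefinite $k\times k$ matrices of norm at most $\Theta$ whose sum has mean $mI$, it says that the least eigenvalue of the sum is below $m/2$ with probability at most $ke^{-m/(8\Theta)}$.

Let the vector function $e_j$ list an $L^2_{\rho_X}$-orthonormal basis of $\mathcal H|_{B_j}$, so that $|e_j|^2\le\Theta$ on $B_j$. Apply the inequality to the matrices $\mathbf 1_{B_j}(x_i)e_j(x_i)e_j(x_i)^T$ and take a union over $j$. This gives (5.1).

Under (5.1), the function equal to $2|e_j|^2/m$ on $Q_j$ is a finite norming function, and it satisfies (2.3) with $\Omega=\emptyset$. Use it in place of Theorem 4 in the proof of Theorem 5. $\square$

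**Proof of Theorem 3(a).** Under these hypotheses, [20, Lemma 3] states that $\int_{B(x,r)}f^2d\rho_X\ge c\,r^\omega\|f\|_{C(X)}^2$ for all $f\in\mathcal H$, all $x\in X$ and all $r$ below a constant. Hence, for $\sigma\le\sigma_1$ and $\Theta=C\sigma^{-\omega}\ge1$,
$$\|f\|_{C(X)}^2\le\Theta\int_{B_j}f^2d\rho_X . \tag{5.2}$$
Since $N\le C\sigma^{-n}$, Lemma 4 applies and gives the first claim.

For (1.3), note that by (5.2) the function $e_j$ lists a basis of $\mathcal H$, with $|e_j|^2\le\Theta$ on all of $X$. Define independent random elements of $L^2_{\rho_X}(X;\mathbb R^d)$ by
$$\eta_i(x)=|e_j(x)|\,w_x(x_i)\,(y_i-f_{\mathcal H,x}(x_i))\,e_j(x_i),\qquad x\in Q_j .$$
They have mean zero by the normal equations for $f_{\mathcal H,x}$. Under (5.1), the eigenvalues of $m^{-1}\sum_iw_x(x_i)e_j(x_i)e_j(x_i)^T$ are at least $c_\Phi/2$ for $x\in Q_j$. The normal equations for $f_{\mathbf z,x}$ then give
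$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho\le\frac2{c_\Phi}\Big\|\frac1m\sum_i\eta_i\Big\| .$$

By orthogonality, both $\int w_x(y-f_{\mathcal H,x})^2d\rho$ and $\int w_xf_{\mathcal H,x}^2\,d\rho_X$ are at most $M^2\int W_j\,d\rho_X$. As $\int_{Q_j}|e_j|^2d\rho_X\le d$, the first bound gives
$$\mathbb E\|\eta_i\|^2\le V:=d\,\Theta\Lambda M^2 .$$
The second bound and (5.2) give $\|f_{\mathcal H,x}\|_{C(X)}^2\le\Theta M^2/c_\Phi$, and so $\|\eta_i\|^2\le L^2:=4\Theta V/c_\Phi$.

Under these two moment bounds, the Hilbert space Bennett inequality [14, Lemma 2] gives
$$\Big\|\frac1m\sum_i\eta_i\Big\|\le\frac{2Lt}m+\sqrt{\frac{2Vt}m}$$
with probability at least $1-2e^{-t}$. Take $t=\log(3/\delta)$. Since $\Theta t\le m$, (1.3) follows. $\square$

**Proof of Theorem 3(b).** Let $r=\sigma/2$. The set $B_j$ is convex and contains a cube of side $r/\sqrt n$. By scaling and equivalence of norms on $\Pi_l$, we have $|\nabla f|\le C_0r^{-1}\sup_{B_j}|f|$ on $B_j$, with $C_0\ge1$ depending only on $n$ and $l$.

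Let $u_0$ maximize $|f|$ on $B_j$. Put $\epsilon=\min\{r_0,1/(4C_0)\}$ and $u=u_0+\epsilon(v_j-u_0)$. The ball $B(u,\epsilon r)$ lies in $B_j$ and within distance $2\epsilon r$ of $u_0$, so $|f|\ge|f(u_0)|/2$ on it. By $L_\tau$, Lemma 4 applies with $\Theta=4c_\tau^{-1}(\epsilon r)^{-\tau}$. $\square$

## 6. Lower bounds and discussion

We use the Paley–Zygmund inequality $\mathbb P\{Z>\mathbb EZ/2\}\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$. Its right side is at least $1/12$ when $Z$ is the squared norm of a centered Gaussian vector or the square of a Rademacher sum.

**Proof of Theorem 1(b).** Take $\sigma=1$. Let $X$ consist of $N$ finite clusters of diameter at most $1/2$ at mutual distances greater than $1$. These clusters are the cells. The first has $2d$ points $u_i^\pm$, $1\le i\le d$. For $j\ge2$, the $j$th has $d$ points $p_{jk}$, $1\le k\le d$.

Let $H$ be an orthogonal $d\times d$ matrix with $|H_{ik}|\le\sqrt{2/d}$, such as the discrete cosine matrix. Then $\sum_i|H_{ik}|\ge\sqrt{d/2}$. Let $\mathcal H=\{f_b:b\in\mathbb R^d\}$, where
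$$f_b(p_{jk})=b_k,\qquad f_b(u_i^\pm)=\pm(Hb)_i .$$
Write $u_{ik}=u_i^+$ if $H_{ik}\ge0$ and $u_{ik}=u_i^-$ otherwise. Set $\Phi(x,t)=1$ if $|x-t|\le1$, or if $(x,t)=(p_{jk},u_{ik})$ with $2\le j\le\Lambda$. Set $\Phi=0$ elsewhere. With $W_j=\max_{x\in Q_j}w_x$, the overlap is $\Lambda$. Let $\rho_X$ be uniform on the $P=d(N+1)$ points, and let $y$ be an independent random sign.

As $m\to\infty$, the frequency of each point tends to $1/P$. The averages of the outputs at the points, multiplied by $\sqrt{m/P}$, tend in law to a standard Gaussian vector $g$. Solving the normal equations shows that $\sqrt{m/P}\,(\pi_1f_{\mathbf z}(p_{jk}))_{j,k}$ tends in law to $Tg$, where
$$(Tg)_{jk}=\begin{cases}\frac12\big(g(p_{jk})+\sum_i|H_{ik}|\,g(u_{ik})\big),&2\le j\le\Lambda,\\ g(p_{jk}),&j>\Lambda.\end{cases}$$
So $m\|\pi_1f_{\mathbf z}\|_\rho^2$ dominates a variable that tends in law to $|Tg|^2$.

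Since $\mathbb E|Tg|^2\ge d(N-1)/2$, we have $\mathbb P\{|Tg|^2>dN/8\}\ge1/12>\delta$.

Now apply $T$ to the unit vector equal to $(2d)^{-1/2}$ on the first cluster. Every coordinate with $j\le\Lambda$ is at least $1/4$, so $\|T\|^2\ge d(\Lambda-1)/16$. Also $|Tg|^2\ge\|T\|^2g_0^2$ for a standard normal variable $g_0$. Hence $\mathbb P\{|Tg|^2>c\,d\Lambda\log(1/\delta)\}>\delta$ for an absolute $c>0$. The larger of the two thresholds is at least half their sum, which proves the claim. $\square$

For the remaining proofs fix a set $U\subset(0,1/4]^n$ of $d$ points on which interpolation from $\Pi_l$ is uniquely solvable.

**Proof of Theorem 2(b).** The upper bound follows by integrating (a) over $\delta$, together with the trivial bound $4$. For the lower bound we use two examples.

*The term $\sigma^\theta$.* Let $\sigma\le r\le1$. Let $V$ be a full grid of spacing $\sigma$ in $[r/2,r]^n$, so that $(r/(2\sigma))^n\le\#V\le(2r/\sigma)^n$. Give each point of $V$ the mass $\mu=\epsilon(\sigma/r)^q$, where $\epsilon\le2^{-n-1}$. Divide the remaining mass, which is at least $1/2$, equally among the points of $rU$.

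Let $\chi$ be a smooth function equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $y=f_\rho(x)=h\chi(x^1/r)$, where $x^1$ is the first coordinate and $h=c_1r^s$. For a small constant $c_1$ we have $\rho\in\mathcal P_s$.

Fix $x\in V$ and let $O=\sum_{x_i\in V}w_x(x_i)$. Since $q>n$, we have $\mathbb EO\le Cm\mu$. For $m\ge m_0(d)$, with probability at least $1/2$, both $O\le4Cm\mu$ and each point of $rU$ is drawn at least $m/(4d)$ times.

The zero function gives the value $h^2O$ in (1.1). On $rU$ we have $y=0$ and $w_x\ge(\sigma/(\sqrt n\,r))^q$. On the above event, equivalence of norms and minimality therefore give
$$f_{\mathbf z}(x)^2\le C\sum_{u\in rU}f_{\mathbf z,x}(u)^2\le\frac Cm\Big(\frac r\sigma\Big)^qh^2O\le C\epsilon h^2 .$$
Choose $\epsilon$ so that the last bound is at most $h^2/4$. Since $f_\rho(x)=h$, the expected squared error is at least
$$\#V\,\mu h^2/8\ge c\,r^{2s}(\sigma/r)^{q-n}.$$
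The choices $r=\sigma$ and $r=1$ give $c\sigma^{2s}$ and $c\sigma^{q-n}$.

*The term $1/(m\sigma^n)$.* Take a full grid of spacing $b\sigma$ in $X$, where $b$ is a large constant. It has at least $(b\sigma)^{-n}$ points. Keep $J$ of them, where $J$ is the smaller of $m$ and the size of the grid. Let $\rho_X$ be uniform on these points, and let $y$ be an independent random sign.

Fix one of the points, $x$, and put $\lambda=m/J\ge1$. Let $m_x$ be the number of times $x$ is drawn, and let $O=\sum_{x_i\ne x}w_x(x_i)$. Then
$$\mathbb P\{m_x>\lambda/2\}\ge\tfrac18,\qquad\mathbb P\{m_x>32\lambda\}\le\tfrac1{32},\qquad\mathbb EO\le Cb^{-q}\lambda .$$
For large $b$, with probability at least $1/16$ we have $\lambda/2\le m_x\le32\lambda$ and $O\le\lambda/8$.

On this event Lemma 1 applies with $K(x)=1$. The number $\alpha=\sum_{x_i=x}a_i(x)$ is the fitted value at $x$ for the outputs $\mathbf 1_{\{x_i=x\}}$. Comparison with the constant function $1$ gives $m_x(1-\alpha)^2\le O$. So $\alpha\ge1/2$, and $|a(x)|^2\ge\alpha^2/m_x\ge1/(128\lambda)$. The Paley–Zygmund inequality for $\sum_ia_i(x)y_i$ now yields
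$$\mathbb E(\pi_1f_{\mathbf z}(x))^2\ge cJ/m\ge c'\min\{1,1/(m\sigma^n)\}.$$
Since $J/m\ge1/m$, this example also covers the case $m<m_0(d)$. $\square$

**Proof of Theorem 3(c).** As $\tau>n$, the measure $\sum_{k\ge0}2^{-k\tau}\sum_{u\in X\cap2^{-k}\mathbb Z^n}\delta_u$ is finite. Let $\nu$ be its multiple of total mass $1/2$. Every probability measure $\rho_X\ge\nu$ satisfies $L_\tau$ with $r_0=1$ and a fixed $c_\tau$.

Put $r=(c\log m/m)^{1/\tau}\ge\sigma$ and choose $k$ with $4r<2^{-k}\le8r$. Let $p$ run over the $J=2^{kn}$ centers of the dyadic cubes of side $2^{-k}$. For large $m$ we have $m^{n/(2\tau)}\le J\le m/(2d)$. The balls $B(p,r)$ are disjoint and have equal $\nu$-measure. They contain no dyadic point of level at most $k$, so this measure is at most $Cr^\tau$.

Let $e=(1,0,\dots,0)$. For every $p$, add to $\nu$ atoms of mass $1/m$ at the points $p+\sigma e/2+\eta u$, $u\in U$. Here $\eta>0$ is so small that these points lie in $B(p,\sigma)$, and it avoids the countably many values for which one of them is dyadic. Put the remaining mass at the origin, and let $y$ be an independent random sign.

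Sign vectors span $\mathbb R^U$. So some sign vector has an interpolant $P\in\Pi_l$ with a nonzero coefficient of $(x^1)^l$. Let $G_p$ be the event that $B(p,r)$ receives exactly $d$ inputs, one at each added atom, with these signs as outputs. On $G_p$,
$$f_{\mathbf z}(p)=P(-\sigma e/(2\eta)),$$
whose absolute value tends to infinity as $\eta\to0$. The mass $\nu(\{p\})>0$ does not depend on $\eta$. So for small $\eta$ each event $G_p$ implies $\|f_{\mathbf z}\|_\rho>A$.

Let $\gamma=\rho_X(B(p,r))\le(d+Cc\log m)/m$. For large $m$,
$$\mathbb P(G_p)=\frac{m!}{(m-d)!}(2m)^{-d}(1-\gamma)^{m-d}\ge c'm^{-2Cc}.$$
For $p\ne p'$, the same count and $1-2\gamma\le(1-\gamma)^2$ give $\mathbb P(G_p\cap G_{p'})\le(1-\gamma)^{-2d}\,\mathbb P(G_p)^2$. By Chebyshev's inequality, the probability that no $G_p$ occurs is at most
$$\frac1{J\,\mathbb P(G_p)}+(1-\gamma)^{-2d}-1 .$$
If $2Cc<n/(2\tau)$, this tends to $0$, uniformly in $\sigma$ and $\eta$. $\square$

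Two thresholds emerge from these results. With projection, MLS with power weights attains Stone's rate for all marginal distributions when $q>n+2s$, and fails to when $n<q<n+2s$. Without projection, in the setting of Theorem 3(c), the optimal scale $m^{-1/(2s+n)}$ can be used uniformly under $L_\tau$ exactly when $\tau<n+2s$.

At $q=n+2s$ the sum in (4.1) produces a factor $\log(2/\sigma)$ that our lower bound does not match, and we leave this endpoint open. We also do not claim that the factor $\sigma^{-\omega}$ in (1.3), or the dependence on $c_\Phi$, is optimal.
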